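# Strict Saddles as Attractors of a Momentum Algorithm with Bounded Coordinatewise Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam-like methods can be studied as momentum algorithms whose step size is a vector, bounded above and below and growing at most geometrically. We ask whether such step sizes can change which critical points attract the iterates. We show that a periodic schedule, fixed in advance, can make a nondegenerate saddle exponentially stable whenever its Hessian is irreducible and has a positive diagonal entry. We determine the step size bound at which this becomes possible, up to an absolute constant and, for slow growth, asymptotically exactly. Let the gradient be $L$-Lipschitz, let $\beta$ be the momentum, and let the step size grow by at most a factor $\beta^{-r}$ per iteration. As $\beta\to1$, the critical bound is equivalent to $2(2-r)/((1-\beta)L)$ if $r<2$, and collapses to order $(1-\beta)/L$ if $r\ge2$. Below it, every schedule avoids strict saddles from almost every initial state.

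**Keywords:** Nonconvex optimization, Adaptive gradient methods, Saddle points, Periodic stabilization.

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth nonconvex function to be minimized. Methods such as Adam (Kingma and Ba, 2015) multiply a moving average of gradients by a step size that depends on the coordinate and on time. Barakat and Bianchi (2020) isolated three properties of this step size which, with suitable constants, force the gradient to vanish: an upper bound, a lower bound, and a limit on its growth. Their results do not distinguish minimizers from other critical points.

One may expect the step size to be irrelevant to this distinction. Indeed, a strict saddle is unstable for every frozen positive step size vector. We show that this instability can disappear when the step size varies, even if it stays far below $1/L$ and never reacts to the iterates. The growth limit decides when this happens.

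**Contributions.**

- We prove that all schedules below an explicit bound avoid strict saddles. The schedules need not converge, and the saddles may be degenerate or nonisolated.
- Above a second explicit bound, we stabilize every nondegenerate saddle with an irreducible Hessian and a positive diagonal entry. The resulting trap survives small gradient noise. In the worst case, the two bounds match up to an absolute constant, and asymptotically when the growth is slow.
- When the whole diagonal of the Hessian is positive, we construct a schedule that does not depend on the off-diagonal entries. It stabilizes minimizers and saddles simultaneously.

Section 2 describes the setting and Section 3 reviews earlier work. Sections 4 and 5 treat avoidance and stabilization. Complete proofs are in the Appendix.

## 2. A Momentum Algorithm with Coordinatewise Step Size

**Notations.** Products, quotients, roots and inequalities of vectors are coordinatewise. Norms are Euclidean or spectral. We write $(e_i)$ for the canonical basis and $E_i=e_ie_i^\top$. We fix $\alpha,\beta\in(0,1)$ and set
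$$b=1-\beta,\qquad \kappa=\frac{1-\beta}{1+\beta}.$$

The algorithm of Barakat and Bianchi (2020) is
$$p_{n+1}=\beta p_n+b\nabla f(x_n),\qquad x_{n+1}=x_n-a_{n+1}p_{n+1}.\tag{1}$$
Our results also cover Adam without bias correction and with coordinatewise learning rates $\epsilon a_n$. For $\epsilon>0$ and $c\in(0,1)$, it uses the same $p_n$ and
$$v_{n+1}=(1-c)v_n+c\nabla f(x_n)^2,\qquad x_{n+1}=x_n-\frac{\epsilon\,a_{n+1}}{\epsilon+\sqrt{v_{n+1}}}\,p_{n+1}.\tag{2}$$

**Assumption 1.** The function $f$ is $C^2$ and $\nabla f$ is $L$-Lipschitz.

A *schedule* is a sequence $(a_n)$ in $\mathbb R^d$ that does not depend on the initial state. It is *$(\alpha,A)$-admissible* if, for some $\delta>0$ and all $n$,
$$\delta\le a_n\le A,\qquad a_{n+1}\le a_n/\alpha.$$
The effective step size of Adam with a constant learning rate obeys this growth condition with $\alpha=\sqrt{1-c}$.

A critical point $x_*$ is a *strict saddle* if $Q=\nabla^2f(x_*)$ has a negative eigenvalue. In the variables $z=(x-x_*,p)$, both algorithms have the linearization
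$$z_{n+1}=J(a_{n+1})z_n,\qquad J(a)(x,p)=\big(x-a(\beta p+bQx),\ \beta p+bQx\big).\tag{3}$$
A schedule of period $P$ *stabilizes* $x_*$ if $J(a_P)\cdots J(a_1)$ has spectral radius less than one.

Our two bounds are
$$\Lambda_-=\max\{\Lambda_0,\ 2\kappa\},\qquad \Lambda_+=\min\Big\{\big(\Lambda_0^{1/4}+\Lambda_1^{1/4}\big)^4,\ 2/\kappa\Big\},$$
where
$$\Lambda_0=\frac{2\max\{\alpha-\beta^2,0\}}{(1-\beta)^2},\qquad \Lambda_1=\frac{\pi^2}{2}(1-\beta^2).$$

## 3. Related Works

**Avoidance of saddles.** Lee et al. (2019) prove avoidance for many first order methods with constant parameters. O'Neill and Wright (2019) and Sun et al. (2019) treat the Heavy-ball method. Panageas et al. (2019) allow vanishing scalar step sizes, and Dixit et al. (2023) allow a varying momentum.

The closest result is the nonautonomous theorem of Muşat and Boumal (2026), which requires the linearizations to share an invariant splitting. Their Remark 2.7 uses two abstract matrices to show that this requirement cannot simply be dropped. The matrices $J(a)$ generally have no common splitting. We prove avoidance without one, and show that its absence can produce traps in an optimization algorithm.

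**Adam-like algorithms.** Staib et al. (2019) analyze escape from saddles with a well estimated preconditioner. Barakat et al. (2021) prove avoidance for stochastic momentum methods with vanishing step sizes, where the preconditioner converges whenever the iterates do. Neither analysis addresses persistent large oscillations of the step size.

Fong and Yang (2026) prove contraction of Adam on convex rank one quadratics below an explicit cutoff, assuming $\alpha>\beta$. The variable $w$ of Lemma 1 appears in their work in scalar form. Our energy is a damped version of the modified energy of the leapfrog scheme (Hairer et al., 2006). We also use the tracking error of the moving average, as in Guo et al. (2021).

**Stabilization by oscillation.** Periodic forcing stabilizes the inverted pendulum (Kapitza, 1951), and Brockett (1999) asked which linear systems can be stabilized by a time-varying gain. Here the gain must be diagonal, positive, bounded and of limited growth. Theorem 6 uses the idea that a forward and a backward step leave a contracting term of second order. Shugart and Altschuler (2025) exploit this idea with negative step sizes in min-max problems.

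## 4. Avoidance of Strict Saddles

The linearized algorithm satisfies an exact energy identity.

**Lemma 1.** *Suppose that $\operatorname{diag}(a_n)^{-1}-\frac\kappa2Q$ is invertible for all $n$, with inverse $N_n$. Along (3), let*
$$w_n=p_n+\kappa Qx_n,\qquad V_n=\frac12x_n^\top Qx_n+\frac1{4\kappa}w_n^\top N_nw_n.$$
*Then*
$$V_{n+1}-V_n=-\frac1{4\kappa}\,w_n^\top\big(N_n-\beta^2N_{n+1}\big)w_n.$$

**Theorem 2.** *Let Assumption 1 hold, and let the schedule be $(\alpha,A)$-admissible with $AL<\Lambda_-$. Then the set of $(x_0,p_0)$ for which Algorithm (1) converges to a strict saddle has Lebesgue measure zero. The same holds for the set of $(x_0,p_0,v_0)$ in Algorithm (2).*

**Sketch of the proof.** We evaluate an indefinite energy on the difference of two trajectories near the saddle. Once negative, this energy diverges. Hence two trajectories that both stay near the saddle cannot differ in a direction of negative energy. See Appendix A.

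**Comparison to the known step size bound.** In our notation, the bound $a_{\sup}$ of Barakat and Bianchi (2020) satisfies $La_{\sup}<(\alpha-\beta^2)/(\alpha b)$. The right-hand side is at most $\Lambda_-$ (Appendix A.4), so Theorem 2 covers their whole range.

**Constant step sizes.** As $\alpha\to1$, $\Lambda_-$ tends to $2(1+\beta)/(1-\beta)$, the classical stability limit of (1) on convex quadratics.

**Initialization.** The theorem concerns a generic full state, as in O'Neill and Wright (2019). It makes no claim about the slice $p_0=0$.

## 5. Stabilization of Strict Saddles

We first record what stabilization means for the nonlinear algorithms.

**Lemma 3.** *Let $f$ be $C^2$ and let a periodic schedule stabilize $x_*$. There are $C,\vartheta_0>0$, $q\in(0,1)$ and a neighborhood of $(x_*,0,0)$ with the following property. If Algorithm (1) or (2) starts in this neighborhood, and every gradient is evaluated with an error of norm at most $\vartheta\in[0,\vartheta_0]$, then $\|x_n-x_*\|\le C(q^n+\vartheta)$ for all $n$.*

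Our schedules are assembled from pulses. A *word* is a sequence $u_1,\dots,u_l\in(0,A]$ with $u_{k+1}\le u_k/\alpha$. Its *pulse* is the extension to $\mathbb Z$ by a warm-up $u_k=\alpha^{1-k}u_1$ for $k\le0$ and a pause $u_k=0$ for $k>l$.

Apply a pulse to $f(x)=\lambda x^2/2$, starting from $(x,p)=(1,\lambda)$ at time $-\infty$. We call the final position the *multiplier* of the pulse. Appendix B.1 justifies this definition.

**Lemma 4.** *If $A\lambda>\Lambda_+$, some pulse has a negative multiplier, and some pulse has a multiplier of modulus greater than one.*

The *graph* of $Q$ joins $i\ne j$ when $Q_{ij}\ne0$, and $Q$ is *irreducible* if its graph is connected. Our main result is the following.

**Theorem 5.** *Let $x_*$ be a critical point of a $C^2$ function, with invertible Hessian $Q$. Suppose that every connected component of the graph of $Q$ contains an index $i$ with $AQ_{ii}>\Lambda_+$. Then some periodic $(\alpha,A)$-admissible schedule stabilizes $x_*$.*

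**Sketch of the proof.** By Lemma 4, pulses on coordinate $i$ emulate a coordinate gradient step of any real size, including negative ones. The other coordinates are only required to descend. Moving along the graph, we control the signs of their partial derivatives and steer any given vector to zero. At most $d$ such maneuvers annihilate the whole space. See Appendix B.3.

**Size of the steps.** The theorem does not restrict the number or the size of the negative eigenvalues. For $\alpha\le\beta^2$ and irreducible $Q$, it only needs $A\max_iQ_{ii}>\pi^2(1-\beta^2)/2$. This bound is below $0.1$ when $\beta=0.99$. Without momentum, $f$ is nonincreasing along the iterates whenever $AL\le2$, so no strict saddle attracts a whole neighborhood.

The next result needs much less information about the saddle.

**Theorem 6.** *Let $0<\mu\le L$, and let $h\in\mathbb R^d$ satisfy $Ah_i>\Lambda_+$ for all $i$. There is a single periodic $(\alpha,A)$-admissible schedule that stabilizes every critical point, of every $C^2$ function, whose Hessian has diagonal $h$ and eigenvalues in $[-L,-\mu]\cup[\mu,L]$.*

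**Sketch of the proof.** Negative coordinate steps emulate gradient ascent. Composing it with a short pulse on all coordinates cancels the first order term and leaves a descent step on $\|Qx\|^2$. See Appendix B.4.

For instance, let $f$ be $\|x\|^2/2$ plus a multilinear polynomial. Its Hessian has unit diagonal everywhere, and it has finitely many nondegenerate critical points. If $A>\Lambda_+$, one schedule makes all of them attractors.

Let $\Lambda_*(\alpha,\beta)$ be the infimum of $AL$ over all dimensions, functions satisfying Assumption 1, and $(\alpha,A)$-admissible schedules for which (1) converges to strict saddles from a non-null set.

**Corollary 7.** *We have $\Lambda_-\le\Lambda_*\le\Lambda_+<60\Lambda_-$. Moreover,*

*(i) if $0<r<2$, then $\Lambda_*(\beta^r,\beta)\sim 2(2-r)/(1-\beta)$ as $\beta\to1$;*

*(ii) if $r\ge2$, then $1-\beta\le\Lambda_*(\beta^r,\beta)\le\pi^2(1-\beta)$.*

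*The upper bounds already hold for coercive analytic functions of two variables.*

For $\beta=0.9$, the threshold lies in $[37.8,38]$ when $\alpha=\sqrt{0.999}$, and in $[0.10,0.94]$ when $\alpha\le0.81$.

Some obstructions hold for every step size bound.

**Proposition 8.** *No positive periodic schedule stabilizes a strict saddle if (i) $Q$ is negative definite, (ii) all coordinates share the same step size, or (iii) $d=2$ and $Q_{11},Q_{22}\le0$.*

*Consequently, a nondegenerate strict saddle in the plane can be stabilized for some $A$ if and only if $Q_{12}\ne0$ and $\max(Q_{11},Q_{22})>0$.*

### 5.1. Toy problem: a quadratic saddle in the plane

Take $\beta=0.9$ and $f(\xi,\zeta)=\xi^2/2+\xi\zeta/5+\zeta^2/100$. Here $\det Q<0$ and $L<1.04$. On $x^2/2$, eight steps of size $1/2$ send $x=p=1$ to the position $m=-1.435\ldots$ Repeat the following cycle, with a long pause before each phase so that $p$ relaxes to the gradient.

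1. Update only $\zeta$, with step size $1/2$, for a long time.
2. Update only $\xi$, with step size $1/2$, eight times.
3. Do phase 2 again.

In the limit of long durations, phase 1 gives $\zeta=-10\xi$. The minimizer in the first variable is then $2\xi$. Phases 2 and 3 multiply the offset from this minimizer by $m^2$. A cycle therefore maps $\xi$ to $(2-m^2)\xi\approx-0.06\,\xi$.

By continuity, stability persists for long finite durations, and then with a small $\delta>0$ in place of the zero step sizes. This schedule is $(2\delta,1/2)$-admissible. In the limiting cycle, $f=-\xi^2/2<0$ after phase 1, so these points approach the saddle from below.

## 6. Conclusion

A coordinatewise schedule can reverse the stability of a saddle for a momentum algorithm, and the step size needed to do so collapses when $\alpha$ falls to $\beta^2$. Our traps use designed schedules, and we have not optimized their period or their lower bound $\delta$. The exact constant in Corollary 7(ii) remains open. So does the classification of stabilizable Hessians with nonpositive diagonal in dimension at least three.

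## References

- A. Barakat and P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. *ACML*, 2020.
- A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. arXiv:2012.04002, 2021.
- R. Brockett. A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.
- R. Dixit, M. Gürbüzbalaban and W. Bajwa. Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030, 2023.
- Y. Fong and H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
- Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. Preprint, 2021.
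- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- P. Kapitza. Dynamic stability of a pendulum with an oscillating point of suspension. *Zh. Eksp. Teor. Fiz.*, 1951.
- D. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- M. O'Neill and S. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.*, 2019.
- I. Panageas, G. Piliouras and X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. arXiv:1906.07772, 2019.
- H. Shugart and J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint, 2025.
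- M. Staib, S. Reddi, S. Kale, S. Kumar and S. Sra. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.
- T. Sun, D. Li, Z. Quan, H. Jiang, S. Li and Y. Dou. Heavy-ball algorithms always escape saddle points. arXiv:1907.09697, 2019.

## Appendix A. Avoidance of Strict Saddles

### A.1. Proof of Lemma 1

Let $y=x_n-x_{n+1}=a_{n+1}p_{n+1}$. Since $b-\kappa=\beta\kappa$, we have $\beta w_n=p_{n+1}-\kappa Qx_n$. Together with $w_{n+1}=p_{n+1}+\kappa Qx_{n+1}$, this gives
$$w_{n+1}+\beta w_n=2N_{n+1}^{-1}y,\qquad w_{n+1}-\beta w_n=\kappa Q(x_n+x_{n+1}).\tag{4}$$
Pairing these two vectors through the symmetric matrix $N_{n+1}$ yields
$$w_{n+1}^\top N_{n+1}w_{n+1}-\beta^2w_n^\top N_{n+1}w_n=2\kappa\big(x_n^\top Qx_n-x_{n+1}^\top Qx_{n+1}\big).$$
Dividing by $4\kappa$ proves the lemma. ∎

### A.2. A dissipation inequality

**Lemma 9.** *Let $\|Q\|\le L$, and let the schedule be $(\alpha,A)$-admissible with $AL<\Lambda_-$. There are uniformly bounded quadratic forms $V_n$ and constants $\tau\in\mathbb R$, $c_0>0$ such that:*

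*(i) $V_n(x,p)\ge\frac12x^\top Qx$, with equality when $p=\tau Qx$;*

*(ii) along (3), $V_{n+2}(z_{n+2})\le V_n(z_n)-c_0(\|p_n\|^2+\|Qx_n\|^2)$.*

*Proof.* We keep the notation $y=x_n-x_{n+1}$.

*Case $AL<\Lambda_0$.* Take the forms of Lemma 1 and $\tau=-\kappa$. Since $\Lambda_0<2/\kappa$ and $a_n\ge\delta$, the $N_n$ are bounded above and below by positive multiples of $I$. This gives (i). Using $(1-\beta^2)\kappa=b^2$, we get
$$N_{n+1}^{-1}-\beta^2N_n^{-1}\succeq\Big(\frac{\alpha-\beta^2}{A}-\frac{b^2L}2\Big)I\succeq c_1N_n^{-1}$$
for some $c_1>0$. Hence $N_{n+1}\preceq N_n/(\beta^2+c_1)$. By Lemma 1, two steps dissipate at least a fixed multiple of $\|w_n\|^2+\|w_{n+1}\|^2$.

By (4), these two vectors control $y$, and therefore $p_{n+1}=y/a_{n+1}$. They then control $\kappa Qx_n=p_{n+1}-\beta w_n$ and $p_n=w_n-\kappa Qx_n$. This gives (ii).

*Case $AL<2\kappa$.* Let $D_n=Qx_n-p_n$, $V_n=\frac12x_n^\top Qx_n+K\|D_n\|^2$ and $\tau=1$. We have $Qx_n=p_{n+1}+\beta D_n$ and $D_{n+1}=\beta D_n-Qy$. We use the inequalities
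$$p_{n+1}^\top y\ge\frac{\|y\|^2}A,\qquad \|D_{n+1}\|^2\le\beta\|D_n\|^2+\frac{L^2}b\|y\|^2,\qquad |D_n^\top y|\le\frac b{2L}\|D_n\|^2+\frac L{2b}\|y\|^2.$$
They imply
$$V_{n+1}-V_n\le-b\Big(K-\frac\beta{2L}\Big)\|D_n\|^2-\Big(\frac1A-\frac L2-\frac{\beta L}{2b}-\frac{KL^2}b\Big)\|y\|^2.$$
At $K=\beta/(2L)$, the last bracket equals $1/A-L/(2\kappa)>0$. For slightly larger $K$, both brackets are positive. Finally, $D_n$ and $y$ control $p_{n+1}$, $Qx_n$ and $p_n$, which gives (ii). ∎

### A.3. Proof of Theorem 2

We use the classical invariant cone method, followed by the covering argument of Lee et al. (2019). Put $s_n=\sqrt{v_n}$ and write the step size as $a_n/(1+\gamma s_n)$. Algorithm (2) has $\gamma=1/\epsilon$. Algorithm (1) has $\gamma=0$, and $s_n$ is then a dummy variable.

*Local step.* Fix a strict saddle $x_*$ and $\eta\in(0,1)$. Consider two trajectories that stay, from some time on, in a small closed ball $\mathcal B$ around $(x_*,0,0)$. Let $Z_n=(X_n,P_n,S_n)$ be their difference.

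The maps $x\mapsto\nabla f(x)-Q(x-x_*)$ and $(p,s)\mapsto\gamma sp/(1+\gamma s)$ have arbitrarily small Lipschitz constants on small balls. In each coordinate, $s_{n+1}$ is a weighted Euclidean norm of $(s_n,\nabla f(x_n))$. So we may choose $\mathcal B$ such that
$$\|(X_{n+1},P_{n+1})-J(a_{n+1})(X_n,P_n)\|\le\eta\|Z_n\|,\qquad \|S_{n+1}\|\le\|S_n\|+\|QX_n\|+\eta\|Z_n\|.$$
For $\varepsilon\in(0,1)$, define
$$R_n=\|P_n\|^2+\|QX_n\|^2,\qquad U_n=V_n(X_n,P_n)+\varepsilon(\|X_n\|^2+\|S_n\|^2).$$
Below, $C$ denotes constants independent of $n$, $\varepsilon$ and $\eta$. In two steps, $\|X_n\|$ and $\|S_n\|$ increase by at most $C(\sqrt{R_n}+\eta\|Z_n\|)$. Lemma 9(ii) therefore gives
$$U_{n+2}-U_n\le-c_0R_n+C\eta\|Z_n\|^2+C\varepsilon\|Z_n\|\sqrt{R_n}.$$

Suppose that $U_n<0$. Since $|X^\top QX|\le C\|QX\|^2$, even for singular $Q$, Lemma 9(i) gives
$$|U_n|+\varepsilon(\|X_n\|^2+\|S_n\|^2)=-V_n(X_n,P_n)\le CR_n.$$
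Thus $\|Z_n\|^2\le CR_n/\varepsilon$, and
$$U_{n+2}-U_n\le(-c_0+C\eta/\varepsilon+C\sqrt\varepsilon)R_n.$$
Choose $\varepsilon$, and then $\eta$, so that the bracket is at most $-c_0/2$. Then $U_{n+2}\le(1+c_2)U_n$ for a fixed $c_2>0$. Iterating contradicts the boundedness of $Z_n$. Hence $U_n\ge0$.

Let $u$ be a unit eigenvector of $Q$ with eigenvalue $\lambda<0$. We may also require $\varepsilon<|\lambda|/2$. The form defining $U_n$ is then negative at $(u,\tau Qu,0)$. Let $\Gamma_n$ be the closed set of states at time $n$ whose trajectory remains in $\mathcal B$. Each line parallel to $(u,\tau Qu,0)$ meets $\Gamma_n$ at most once, so $\Gamma_n$ is null by Fubini's theorem.

*Global step.* In the variables $(x,p,v)$, an iteration first applies an invertible affine map to $(p,v)$ with $x$ fixed. It then translates $x$ with $(p,v)$ fixed. By Fubini's theorem, preimages of null sets are null. The change of variable $v=s^2$ also preserves null sets.

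By Lindelöf's lemma, the interiors of countably many balls $\mathcal B$ cover all points $(\bar x,0,0)$ with $\bar x$ a strict saddle. If $x_n\to\bar x$, then $p_n\to0$ and $s_n\to0$, so the trajectory eventually stays in one of these balls. Its initial state thus lies in a countable union of preimages of the sets $\Gamma_n$. ∎

### A.4. Comparison to Barakat and Bianchi (2020)

Their bound satisfies
$$La_{\sup}<2-\frac{(\alpha-\beta)^2}{\alpha b}-\frac{1-\alpha}b=\frac{\alpha-\beta^2}{\alpha b}.$$
If $\alpha\ge b/2$, this is at most $\Lambda_0$. Otherwise it is at most $(1+\beta)(1-2\beta)/b^2$. The latter is at most $2\kappa$, because $2(1-\beta)^3-(1+\beta)^2(1-2\beta)=(1-3\beta)^2$.

## Appendix B. Stabilization of Strict Saddles

### B.1. From pulses to periodic schedules

In this subsection, $Q$ ranges over a compact set $\mathcal K$ of symmetric matrices, and all estimates are uniform on $\mathcal K$. For a $d\times d$ matrix $T$, set $\widehat T(x,p)=(Tx,QTx)$, and let $\Pi=\widehat I$. Then $\widehat T\,\widehat{T'}=\widehat{TT'}$.

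We have $J(0)^n=\Pi+O(\beta^n)$ and $J(a)-J(a')=O(\|a-a'\|)$. Expanding around $J(0)$ bounds any product of the $J(a_k)$ by $C\exp(C\sum\|a_k\|)$. Telescoping then gives
$$\Big\|\prod J(a_k)-\prod J(a_k')\Big\|\le C'\sum\|a_k-a_k'\|,\tag{5}$$
where $C'$ depends on the sequences only through a bound on $\sum(\|a_k\|+\|a_k'\|)$.

**The matrix of a pulse.** Fix a pulse with a word of length $l$, and a mask $e\in\{0,1\}^d$. Let $\Phi(k,j)=J(u_ke)\cdots J(u_je)$. By (5), for $G'>G\ge|k|$,
$$\Phi(k,-G')=\Phi(k,-G)\big(\Pi+O(\beta^{G'-G}+\alpha^G)\big).$$
So $\Phi(k,-G)$ converges as $G\to\infty$ to a matrix $\Psi_k=\Psi_k\Pi$. Again by (5), $\Psi_k\to\Pi$ as $k\to-\infty$. Thus $(x_k,p_k)=\Psi_k(x,p)$ is a trajectory issued from $(x,Qx)$ at time $-\infty$.

Define the *pulse matrix* $T$ by $Tx=x_l$. In dimension one it is the multiplier. Since the step size vanishes after time $l$,
$$\Phi(G,-G)\longrightarrow\Pi\Psi_l\Pi=\widehat T.\tag{6}$$

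Let $\mathcal S$ be the closure, for uniform convergence on $\mathcal K$, of the set of finite products of pulse matrices, viewed as functions of $Q$. It is a closed semigroup.

**Lemma 10.** *If some $T\in\mathcal S$ satisfies $\sup_{\mathcal K}\|T\|<1$, then one periodic $(\alpha,A)$-admissible schedule stabilizes every critical point with Hessian in $\mathcal K$.*

*Proof.* Approximating a high power of $T$, we find pulse matrices with $\|\widehat T_j\cdots\widehat T_1\|\le1/4$ on $\mathcal K$. Replace each pulse by the block
$$a_k=\max(u_ke,\ G^{-2}),\qquad -G\le k\le G.$$
For large $G$, each block is admissible, and all coordinates of its first and last terms equal $G^{-2}$. So the blocks can be concatenated and repeated periodically. The step sizes were changed by $O(1/G)$ in total. By (5) and (6), the product over one period has norm at most $1/2$ for large $G$. ∎

**Short pulses.** Take the one-letter word $u_1=(1-\alpha)t$ with $t$ small, and let $E=\operatorname{diag}(e)$. The trajectory satisfies
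$$x_k=x-\sum_{j\le k}u_jEp_j,\qquad p_k=b\sum_{j\ge0}\beta^jQx_{k-1-j}.$$
For $k\le1$, successive substitution gives $p_k=Qx+O(u_k)$, and then
$$x_k=x-\frac{u_k}{1-\alpha}EQx+O(u_k^2),\qquad p_k=Qx-\frac{b\alpha\,u_k}{(1-\alpha)(1-\alpha\beta)}QEQx+O(u_k^2).$$
Summing once more yields
$$T=I-tEQ+\chi t^2(EQ)^2+O(t^3),\qquad \chi=\frac{\alpha}{1+\alpha}\cdot\frac{1-\beta}{1-\alpha\beta}<\frac12.\tag{7}$$
Taking the $k$-th power of (7) with parameter $t/k$ and letting $k\to\infty$, we obtain
$$\exp(-tE_iQ)\in\mathcal S\qquad\text{for all }t\ge0\text{ and all }i.\tag{8}$$

### B.2. Proof of Lemma 4

Replacing $p$, $u_k$ and $A$ by $p/\lambda$, $\lambda u_k$ and $\lambda A$, we may assume $\lambda=1$. The matrix $J(u)$ then has determinant $\beta$ and trace $1+\beta-bu$. In particular, the trajectory of a pulse never reaches the zero state.

**Step 1: a negative multiplier.** We have $b<\Lambda_+<A$. The eigenvalues of $J(b)$ are not real, since $(1-\sqrt\beta)^2<b^2<(1+\sqrt\beta)^2$. Along the word $(b,\dots,b)$, the position is therefore $C\beta^{n/2}\cos(n\varphi+\psi)$ with $C\ne0$ and $0<\varphi<\pi$. We end the word at a negative value.

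**Step 2: an expanding word.** We construct a word $u_1\le\dots\le u_k<A$ such that $B=J(u_k)\cdots J(u_1)$ has a real eigenvalue of modulus greater than one, with an eigenvector satisfying $x\ne0$.

If $A>2/\kappa$, one letter $u\in(2/\kappa,A)$ suffices. The characteristic polynomial of $J(u)$ is negative at $-1$, and an eigenvector with $x=0$ could only have eigenvalue $\beta$.

Suppose now that $A\le2/\kappa$. Then $A^{1/4}>\Lambda_0^{1/4}+\Lambda_1^{1/4}$. Parametrize a letter $u\in(0,2/\kappa)$ by
$$\kappa u/2=\rho^2,\qquad \rho=\sin(\theta/2),\qquad t=\tan(\theta/2),\qquad 0<\theta<\pi.$$
The corresponding $N$ of Lemma 1 equals $2t^2/\kappa$. Set
$$\omega_j=x_j+\mathrm it_jw_j/\kappa,\qquad \omega_j'=x_{j-1}+\mathrm i\beta t_jw_{j-1}/\kappa.$$
The identities (4) read $\omega_j-\omega_j'=\mathrm it_j(\omega_j+\omega_j')$, that is, $\omega_j=\exp(\mathrm i\theta_j)\,\omega_j'$.

Choose $t_j=q^{k-j}t_k$ with $0<q\le\beta$, and start from $(x_0,w_0)=(1,0)$. Then $\omega_1=\exp(\mathrm i\theta_1)$. Each later step multiplies the imaginary part by $\beta/q\ge1$ and then rotates by $\theta_j$. Since $1/u=\frac\kappa2(1+t^{-2})$, the growth condition $u_{j+1}\le u_j/\alpha$ is equivalent to
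$$\alpha-q^2\le(1-q^2)\rho_j^2.\tag{9}$$

We have $\kappa\Lambda_0/2=\max\{\alpha-\beta^2,0\}/(1-\beta^2)$ and $\kappa\Lambda_1/2=(\pi b/2)^2$. The hypothesis on $A$ thus allows us to choose $0<\rho_-<\rho_+<\sqrt{\kappa A/2}$ with
$$(1-\beta^2)\rho_-^2>\alpha-\beta^2,\qquad(\sqrt{\rho_+}-\sqrt{\rho_-})^2>\pi b/2.$$
Let $\bar\rho=\sqrt{\rho_-\rho_+}$, and fix $k\ge1$ by $\beta^k\bar\rho<\rho_-\le\beta^{k-1}\bar\rho$. We let $\rho=\rho_k$ vary in $[\bar\rho,\rho_+]$.

First take $q=\beta$. Then
$$\rho_j=\frac{\beta^{k-j}\rho}{\sqrt{1-(1-\beta^{2(k-j)})\rho^2}}\ge\rho_-,\qquad \frac{d\rho_j}{d\rho}\ge\beta^{k-j}.$$
So (9) holds strictly. The total angle $\Theta(\rho)=\sum_j2\arcsin\rho_j$ satisfies
$$\Theta(\rho_+)-\Theta(\bar\rho)\ge\frac{2(1-\beta^k)}b(\rho_+-\bar\rho)\ge\frac2b(\sqrt{\rho_+}-\sqrt{\rho_-})^2>\pi.$$
Hence $k\ge2$, and a multiple of $\pi$ lies strictly between $\Theta(\bar\rho)$ and $\Theta(\rho_+)$.

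Now take $q<\beta$ close to $\beta$. Condition (9) still holds for all $\rho\in[\bar\rho,\rho_+]$. The nonzero number $\omega_k$ has an argument that is continuous in $(\rho,q)$ and equals $\Theta(\rho)$ at $q=\beta$. By the intermediate value theorem, $\omega_k$ is real for some $\rho$.

No step decreases the modulus, and the second step increases it because $\omega_1$ is not real. Thus $w_k=0$ and $|x_k|>1$. The initial state is the required eigenvector.

**Step 3: a large multiplier.** Since $\det B=\beta^k$, the other eigenvalue of $B$ has modulus less than one. Begin a word with one or two letters $A$, so that the resulting state has $p'=\beta p+bx\ne0$. If one letter gives $p'=0$, then two letters give $p'=bx\ne0$.

Append a letter $u\in[u_1,A]$. The states $(x-up',p')$ span different lines for different $u$, so we can avoid the contracting eigenline of $B$. Finally, append $n$ copies of the word of Step 2. The growth condition holds at every junction, and the final position is unbounded as $n\to\infty$. ∎

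**Consequence.** Suppose that all $Q\in\mathcal K$ have the same entry $Q_{ii}=\lambda$, with $A\lambda>\Lambda_+$. Under the mask $e_i$, only coordinate $i$ moves, and the $i$-th coordinates of $Qx/\lambda$ and $p$ follow the scalar recursion. A pulse of multiplier $m$ therefore has matrix
$$T_m=I-\frac{1-m}\lambda E_iQ,\qquad\text{and}\qquad T_mT_{m'}=T_{mm'}.$$
The set $\{m:T_m\in\mathcal S\}$ is closed and stable under products. It contains $(0,1]$ by (8). By Lemma 4, it contains a negative number and a number of modulus greater than one. It is therefore $\mathbb R$, which means that
$$I-\sigma E_iQ\in\mathcal S\qquad\text{for all }\sigma\in\mathbb R.\tag{10}$$

### B.3. Proof of Theorem 5

Take $\mathcal K=\{Q\}$. In this proof, subscripts denote coordinates and $g=Qx$. We first show that every $x$ is sent to zero by some element of $\mathcal S$. Components of the graph can be treated one after another, so assume that the graph is connected, that $AQ_{11}>\Lambda_+$, and that $x\ne0$.

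Two kinds of moves are available.

- By (8), any $x_j$ can be moved in the direction $-g_j$, along any closed segment on which $g_j$ does not vanish.
- By (10), if $g_1\ne0$, then $x_1$ can be given any value. We call such a vector $x$ *good*.

Fix a shortest path tree rooted at $1$. In the graph, a vertex is adjacent to none of its ancestors except its parent.

*We can reach a good vector.* Since $Q$ is invertible, $g\ne0$. Take $j$ of least depth with $g_j\ne0$. If $j\ne1$, a small move of $x_j$ makes the partial derivative at its parent nonzero. Repeat until $g_1\ne0$.

*Claim.* From a good vector, we can reach a good vector with any prescribed value of $x_j$, changing only coordinate $j$ and its ancestors. For $j=1$, one value is excluded.

The case $j=1$ is the second move, and the excluded value is the one that cancels $g_1$. We proceed by induction on the depth. Let $j$ have parent $i$, and let $\xi$ be the target value.

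Applying the claim to $i$ changes $g_j$ by exactly $Q_{ji}$ times the change in $x_i$, because $j$ is not adjacent to the other ancestors. So a large value of $x_i$, of the appropriate sign, makes $-g_j$ point towards $\xi$ on the whole segment from $x_j$ to $\xi$. We then move $x_j$ to $\xi$.

If $i\ne1$, this last move leaves $g_1$ unchanged. If $i=1$, the final $g_1$ equals $Q_{11}x_1$ plus a fixed constant, and is nonzero for large $|x_1|$. The claim follows.

Now set the coordinates $j\ne1$ to zero in order of decreasing depth. No operation disturbs a coordinate already treated. The resulting vector is good, so we can set $x_1=0$ as well.

Finally, let $T\in\mathcal S$ have minimal rank. If its range contained some $x\ne0$, we could choose $T'\in\mathcal S$ with $T'x=0$, and $T'T$ would have smaller rank. Hence $0\in\mathcal S$, and Lemma 10 concludes. ∎

### B.4. Proof of Theorem 6

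Let $\mathcal K$ be the compact set of Hessians in the statement. Since $(E_iQ)^2=h_iE_iQ$, (10) gives
$$\exp(tE_iQ)=I+\frac{\exp(th_i)-1}{h_i}E_iQ\in\mathcal S.$$
The Lie product formula holds uniformly on $\mathcal K$, and $\sum_iE_iQ=Q$. Therefore $\exp(tQ)\in\mathcal S$. Multiplying by (7) with $E=I$ gives an element of $\mathcal S$ equal to
$$I-\big(\tfrac12-\chi\big)t^2Q^2+O(t^3).$$
For small $t>0$, its norm is at most $1-(\frac12-\chi)\mu^2t^2+O(t^3)<1$ on $\mathcal K$. Lemma 10 concludes. ∎

### B.5. Proof of Lemma 3

Replace the period by a multiple $P$ for which the linear product has norm at most $1/2$. Let $z=(x-x_*,p)$ and $s=\sqrt v$. As $(z,s)$ and $\vartheta$ tend to zero, one step of $z$ differs from (3) by $o(1)\|z\|+O(\vartheta)$. Also, $\|s_{n+1}\|\le\sqrt{1-c}\,\|s_n\|+C\|z_n\|+\vartheta$. In a small neighborhood and for small $\vartheta$, we thus have
$$\|z_P\|\le\tfrac34\|z_0\|+C\vartheta,\qquad\|s_P\|\le\sqrt{1-c}\,\|s_0\|+C\|z_0\|+C\vartheta.$$
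For small $\varepsilon>0$, the quantity $W=\|z\|+\varepsilon\|s\|$ satisfies $W_P\le q_0W_0+C'\vartheta$ with $q_0<1$. A small sublevel set of $W$ is then invariant over each period, provided $\vartheta_0$ is small. Iterating proves the bound at multiples of $P$. The intermediate steps only change the constant. ∎

### B.6. Proof of Corollary 7

Theorem 2 gives $\Lambda_*\ge\Lambda_-$. For the upper bound, take
$$Q=\begin{pmatrix}1&\varepsilon\\ \varepsilon&0\end{pmatrix},\qquad\varepsilon>0.$$
Its eigenvalues $\lambda_1>0>\lambda_2$ tend to $1$ and $0$ as $\varepsilon\to0$. In orthonormal eigencoordinates $(y_1,y_2)$, define
$$f=\tfrac12\lambda_1y_1^2+|\lambda_2|\big(\tfrac12y_2^2+2\cos y_2\big).$$
This function is analytic and coercive, and has a strict saddle at $0$ with Hessian $Q$. For small $\varepsilon$, it satisfies Assumption 1 with $L=\lambda_1$. Theorem 5 and Lemma 3 apply for every $A>\Lambda_+$. Letting $\varepsilon\to0$ gives $\Lambda_*\le\Lambda_+$.

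Since $\Lambda_0\le\Lambda_-$ and $\Lambda_1\le2\pi^2\kappa\le\pi^2\Lambda_-$, we have $\Lambda_+\le(1+\sqrt\pi)^4\Lambda_-<60\Lambda_-$.

If $\alpha=\beta^r$ with $r<2$, then $\Lambda_0\sim2(2-r)/b$ and $\Lambda_1\to0$ as $\beta\to1$. This proves (i). If $r\ge2$, then $\Lambda_0=0$, $\Lambda_-\ge b$ and $\Lambda_+\le\Lambda_1\le\pi^2b$. This proves (ii). ∎

### B.7. Proof of Proposition 8

In each case we exhibit a solution of (3) that does not tend to zero.

(i) Use the inner product defined by $(-Q)^{-1}$, and let $I_n=\langle p_{n+1}-p_n,p_n\rangle$. The identity
$$p_{n+2}-p_{n+1}=\beta(p_{n+1}-p_n)-bQ(a_{n+1}p_{n+1})$$
gives $I_{n+1}\ge\beta\langle p_{n+1}-p_n,p_{n+1}\rangle\ge\beta I_n$. Start from $p_0=Qx_0\ne0$, so that $I_0=0$. Then $I_n\ge0$ for all $n$, and $\langle p_n,p_n\rangle$ is nondecreasing.

(ii) Restrict (3) to an eigenvector with negative eigenvalue and apply (i).

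(iii) After changing the sign of one coordinate if necessary, all entries of $Q$ are nonpositive. The set $\{x\ge0,\ p\le0\}$ is then invariant, and $x_n$ is nondecreasing on it.

For the last statement, a strict saddle with $Q_{12}=0$ has a decoupled coordinate of negative curvature, to which (i) applies. The remaining cases follow from (iii) and Theorem 5. ∎
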